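# Non-Gaussian Minima of Fractional Bethe Free Energies in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional Bethe free energy of a Gaussian model is usually minimized over Gaussian approximate marginals only. We determine when this restriction is harmless and how much it can lose. Let $\alpha$ be the fractional parameter and $\lambda<1$ the spectral radius of the matrix of absolute partial correlations. If $\alpha\lambda^2\le1$, then the minimum over all consistent marginals is Gaussian. This threshold is sharp: beyond it we construct models in which no Gaussian family is even a local minimum and fractional message passing has a non-Gaussian fixed point. The gap between the Gaussian and the unrestricted minimum can be arbitrarily large on a fixed graph with five nodes, and we characterize the graphs on which it is unbounded. For $\alpha>1$ and $n$ variables, it grows at most like $\frac{\alpha-1}{2e\alpha}\,n\log\frac1{1-\lambda}$ as $\lambda\to1$, and this constant is optimal.

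## 1. Introduction

Variational methods approximate the marginals of a probabilistic model by minimizing a free energy over families of locally consistent densities. The Bethe free energy leads to belief propagation (Yedidia, Freeman, & Weiss, 2005). Dividing its mutual information terms by a parameter $\alpha$ gives the fractional free energies of Wiegerinck and Heskes (2003). These range from the mean field approximation at $\alpha\to0$, through the Bethe approximation at $\alpha=1$, to the convex approximations of Wainwright, Jaakkola, and Willsky (2005) at large $\alpha$.

In a Gaussian model, the message updates preserve Gaussian messages. It is therefore customary to take all approximate marginals to be Gaussian, which makes the problem finite-dimensional. Much is known in this setting. Weiss and Freeman (2001) showed that the means are exact upon convergence, and Malioutov, Johnson, and Willsky (2006) proved convergence for pairwise normalizable models. Cseke and Heskes (2011) placed all Gaussian fractional free energies between two explicit bounds. They showed that, apart from a boundary case, these free energies are bounded from below exactly for pairwise normalizable models, and that stable fixed points are local minima. For $\alpha=1$, Watanabe (2026) recently proved that a pairwise normalizable model has exactly one Gaussian fixed point with normalizable marginals, and that every model has at most one Gaussian local minimum.

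The free energy itself, however, is defined for arbitrary densities. Cseke and Heskes introduce it in that generality and then substitute Gaussians (their Equations 8 and 11). The maximum entropy property of Gaussians does not justify this step, because entropies enter the free energy with both signs. The results above thus leave open whether the Gaussian minimum is a minimum of the original functional. We are not aware of earlier work on this question for fractional free energies.

We show that the answer can be negative for every $\alpha>1$. Theorems 1 and 2 give the exact spectral threshold for Gaussian optimality. Theorem 3 characterizes the graphs on which the Gaussian minimum can be arbitrarily far above the true minimum, and Theorem 4 gives the optimal bound on the growth of this gap. On large square grids, for example, Gaussians are optimal for $\alpha\le1$ and for $\alpha\ge2$, while the gap is unbounded in between.

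Our methods come from work on Gaussian optimality in information theory. We use Nelson's (1973) hypercontractive inequality in its entropic form (see Carlen & Cordero-Erausquin, 2009, for this duality). Perturbing by Hermite polynomials to refute Gaussian optimality is an idea of Abbe and Zheng (2012), developed further by Liu (2022). Our decomposition into binary digits is inspired by the deterministic channel model of Avestimehr, Diggavi, and Tse (2011), which Bresler, Parekh, and Tse (2010) used in showing that lattice codes can beat Gaussian codes by an unbounded margin.

Section 2 defines the two minimization problems. Section 3 establishes the threshold, Section 4 studies the size of the gap, and Section 5 discusses what remains open. The link with message passing is proved in the Appendix.

## 2. Fractional Free Energies in Gaussian Models

Consider a density $p(\boldsymbol x)\propto\exp\{\boldsymbol h^T\boldsymbol x-\frac12\boldsymbol x^T\boldsymbol Q\boldsymbol x\}$ on $\mathbb R^n$, $n\ge2$. Translating and rescaling the variables changes the free energy only by a constant. We therefore take $\boldsymbol h=\boldsymbol 0$ and $\boldsymbol Q=\boldsymbol I+\boldsymbol R$, where $\boldsymbol R$ has zero diagonal. The non-zero entries of $\boldsymbol R$ define a graph $G$, which we assume to be connected. Sums over $i\sim j$ count each edge once, and $\partial i$ is the set of neighbors of $i$.

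Let $|\boldsymbol R|$ be the entrywise absolute value of $\boldsymbol R$, let $\lambda$ be its largest eigenvalue, and let $\boldsymbol u$ be a corresponding positive eigenvector. The model is pairwise normalizable if and only if $\lambda<1$ (Malioutov et al., 2006). **We assume $\lambda<1$ throughout.** For $\lambda>1$, even the Gaussian free energy is unbounded from below (Cseke & Heskes, 2011). We write

$$w_{ij}=|R_{ij}|u_iu_j,\qquad \gamma_{ij}=\frac{w_{ij}}{\lambda u_i^2},\qquad \eta_{ij}=-\operatorname{sign}(R_{ij}),$$

so that $\sum_{j\in\partial i}\gamma_{ij}=1$ and $\gamma_{ij}\gamma_{ji}=R_{ij}^2/\lambda^2$.

### 2.1 The Free Energy of Arbitrary Marginals

Let $\mathcal L$ be the set of families $q=\{q_i,q_{ij}\}$ of probability densities, with finite second moments and finite entropies, such that $q_{ij}$ has marginals $q_i$ and $q_j$ on every edge. Let $\mathcal G\subset\mathcal L$ consist of the families in which all densities are Gaussian. We use $\mathrm H$, $\mathrm I$ and $\mathrm D$ for differential entropy, mutual information and Kullback–Leibler divergence. For $\alpha>0$, the fractional Bethe free energy is

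$$F_\alpha(q)=\frac12\sum_i\mathbb E\,x_i^2+\sum_{i\sim j}R_{ij}\,\mathbb E\,x_ix_j+\frac1\alpha\sum_{i\sim j}\mathrm I(q_{ij})-\sum_i\mathrm H(q_i),\tag{1}$$

with expectations taken under $q_i$ and $q_{ij}$. In terms of $y_i=x_i/u_i$, the first two sums together equal $\frac12\mathcal E(q)$, where

$$\mathcal E(q)=(1-\lambda)\sum_iu_i^2\,\mathbb E\,y_i^2+\sum_{i\sim j}w_{ij}\,\mathbb E(y_i-\eta_{ij}y_j)^2.\tag{2}$$

We study the *Gaussian gap*

$$\Delta_\alpha(\boldsymbol R)=\min_{\mathcal G}F_\alpha-\min_{\mathcal L}F_\alpha .$$

A first estimate follows from the argument behind the bounds of Cseke and Heskes (2011).

**Property 1.** *Both minima are attained, and $0\le\Delta_\alpha(\boldsymbol R)\le\frac n2\log\frac1{1-\lambda}$.*

*Proof:* With $\nu=N(0,1/(1-\lambda))$, we have

$$F_\alpha(q)+\frac n2\log\frac{2\pi}{1-\lambda}=\sum_i\mathrm D[q_i\,\|\,\nu]+\frac12\sum_{i\sim j}w_{ij}\,\mathbb E(y_i-\eta_{ij}y_j)^2+\frac1\alpha\sum_{i\sim j}\mathrm I(q_{ij}).$$

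Every term on the right is non-negative and lower semicontinuous under weak convergence. Along a minimizing sequence the divergences are bounded, so the marginals are tight and a subsequence converges weakly. The limit is consistent and has finite terms, so it lies in $\mathcal L$. It is Gaussian if the sequence is. Finally, independent standard normal variables give $F_\alpha=-\frac n2\log2\pi$, which yields the bound. □

With the potentials $\Psi_{ij}=\exp\{-\gamma_{ij}x_i^2/2-\gamma_{ji}x_j^2/2-R_{ij}x_ix_j\}$, a fixed point of fractional message passing is a set of positive functions satisfying

$$\mu_{i\leftarrow j}(x_i)^\alpha\propto\int dx_j\,\Psi_{ij}^\alpha(x_i,x_j)\,\mu_{j\leftarrow i}(x_j)^{-\alpha}\prod_{k\in\partial j}\mu_{j\leftarrow k}(x_j).\tag{3}$$

Its approximate marginals are

$$q_i\propto\prod_{j\in\partial i}\mu_{i\leftarrow j},\qquad q_{ij}\propto\Psi_{ij}^\alpha\,q_i\,q_j\,\mu_{i\leftarrow j}^{-\alpha}\,\mu_{j\leftarrow i}^{-\alpha}.\tag{4}$$

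Every minimizer of $F_\alpha$ on $\mathcal L$ arises from such a fixed point (Property A1 in the Appendix).

### 2.2 Gaussian Stationary Points

We call $g\in\mathcal G$ a *Gaussian stationary point* if it is stationary for the restriction of $F_\alpha$ to $\mathcal G$. Such points exist by Property 1. Their means are zero. Differentiating (1) with respect to the correlations $c_{ij}$ and the variances $v_i$ gives

$$\frac{c_{ij}}{1-c_{ij}^2}=-\alpha R_{ij}\sqrt{v_iv_j},\qquad v_i=1+\sum_{j\in\partial i}f_{ij},\tag{5}$$

where

$$f_{ij}=\frac{c_{ij}^2}{\alpha(1-c_{ij}^2)}=|R_{ij}c_{ij}|\sqrt{v_iv_j}.$$

Put $\sigma_{ij}=f_{ij}/v_i>0$. Since $f_{ij}(1+\alpha f_{ij})=\alpha R_{ij}^2v_iv_j$, we obtain

$$\frac1{v_i}+\sum_{j\in\partial i}\sigma_{ij}=1,\qquad \sigma_{ij}\Big(\frac1{v_j}+\alpha\sigma_{ji}\Big)=\alpha R_{ij}^2,\qquad \sigma_{ij}\sigma_{ji}<R_{ij}^2.\tag{6}$$

For $q\in\mathcal L$, we abbreviate $D_i=\mathrm D[q_i\,\|\,g_i]$ and $D_{ij}=\mathrm D[q_{ij}\,\|\,g_{ij}]$. The usual reparameterization identity then takes the following form.

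**Property 2.** *For every Gaussian stationary point $g$ and every $q\in\mathcal L$,*

$$F_\alpha(q)-F_\alpha(g)=\sum_iD_i+\frac1\alpha\sum_{i\sim j}(D_{ij}-D_i-D_j).\tag{7}$$

*Proof:* Comparing the coefficients of $x_i^2$ and $x_ix_j$ by means of (5) shows that

$$\frac12\boldsymbol x^T\boldsymbol Q\boldsymbol x=-\sum_i\log g_i-\frac1\alpha\sum_{i\sim j}\log\frac{g_{ij}}{g_ig_j}+\text{const}.$$

Substitute this into (1), and set $q=g$ to identify the constant. □

## 3. The Threshold for Gaussian Optimality

In this section we show that (7) is non-negative when $\alpha\lambda^2\le1$. We then construct models showing that no weaker condition on $\alpha$ and $\lambda$ suffices.

### 3.1 A Lower Bound from Hypercontractivity

We use the following form of Gaussian hypercontractivity (Nelson, 1973; Neveu, 1976). Let $(x,x')$ be jointly Gaussian with correlation $c$, and let $a,b\in(0,1)$ satisfy $(1-a)(1-b)\ge c^2ab$. Then, for all non-negative functions $\varphi$ and $\psi$,

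$$\mathbb E\big[\varphi(x)^a\psi(x')^b\big]\le(\mathbb E\,\varphi(x))^a(\mathbb E\,\psi(x'))^b.\tag{8}$$

**Lemma 1.** *Let $g$ be a Gaussian stationary point and let $i\sim j$. If $\beta_{ij}>\sigma_{ij}$, $\beta_{ji}>\sigma_{ji}$ and $\beta_{ij}\beta_{ji}\ge R_{ij}^2$, then every $q\in\mathcal L$ satisfies*

$$\frac1\alpha(D_{ij}-D_i-D_j)\ge-(\beta_{ij}-\sigma_{ij})v_iD_i-(\beta_{ji}-\sigma_{ji})v_jD_j.$$

*Proof:* Moving $(\beta_{ij},\beta_{ji})$ along the segment towards $(\sigma_{ij},\sigma_{ji})$ strengthens the claim. By the last part of (6), we may thus assume $\beta_{ij}\beta_{ji}=R_{ij}^2$.

Put $c=|c_{ij}|$ and $t=\alpha(1-c^2)v_i\beta_{ij}/c$. By (5), we have $1/t=\alpha(1-c^2)v_j\beta_{ji}/c$, and the two strict assumptions become $c<t<1/c$. Define

$$a=\frac{1-ct}{1-c^2}=1-\alpha v_i(\beta_{ij}-\sigma_{ij}),\qquad b=\frac{1-c/t}{1-c^2}=1-\alpha v_j(\beta_{ji}-\sigma_{ji}).$$

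These numbers lie in $(0,1)$ and satisfy $1-a=ctb$ and $1-b=ca/t$, so (8) applies. Together with Jensen's inequality, it gives

$$aD_i+bD_j-D_{ij}\le\log\mathbb E_{g_{ij}}\big[(q_i/g_i)^a(q_j/g_j)^b\big]\le0,$$

which is the claim. □

**Theorem 1.** *Suppose that $\alpha\lambda^2\le1$, and put $\theta=\lambda\sqrt{\max\{1,\alpha\}}\le1$. If $g$ is a Gaussian stationary point, then*

$$F_\alpha(q)-F_\alpha(g)\ge(1-\theta)\sum_iv_i\,\mathrm D[q_i\,\|\,g_i]\qquad\text{for all }q\in\mathcal L.$$

*Moreover, $g$ is the only minimizer of $F_\alpha$ on $\mathcal L$. In particular, $\Delta_\alpha(\boldsymbol R)=0$.*

*Proof:* We first show that $\sigma_{ij}<\theta\gamma_{ij}$ for all ordered pairs of neighbors. Suppose not, and choose a violating pair $(i,j)$ with $v_i/u_i^2$ as large as possible. By (6),

$$\frac1{v_j}+\sigma_{ji}\le\max\Big\{1,\frac1\alpha\Big\}\Big(\frac1{v_j}+\alpha\sigma_{ji}\Big)=\frac{\theta^2\gamma_{ij}\gamma_{ji}}{\sigma_{ij}}\le\theta\gamma_{ji}.\tag{9}$$

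If $\alpha>1$, the first inequality is strict, and if $\alpha\le1$, then $\theta<1$. In both cases,

$$\sum_{k\in\partial j\setminus i}\sigma_{jk}=1-\frac1{v_j}-\sigma_{ji}>\theta(1-\gamma_{ji})=\sum_{k\in\partial j\setminus i}\theta\gamma_{jk}.$$

Hence some pair $(j,k)$ is also violating. On the other hand, (9) gives $\sigma_{ji}/\gamma_{ji}<\theta\le\sigma_{ij}/\gamma_{ij}$. We have $\sigma_{ij}/\gamma_{ij}=(\lambda f_{ij}/w_{ij})\,u_i^2/v_i$, where the first factor is symmetric in $i$ and $j$. It follows that $v_j/u_j^2>v_i/u_i^2$, which contradicts the choice of $(i,j)$.

Since the inequalities just proved are strict, there is a $\theta'\in[\lambda,\theta]$ with $\theta'<1$ and $\sigma_{ij}<\theta'\gamma_{ij}$ for all pairs. Apply Lemma 1 with $\beta_{ij}=\theta'\gamma_{ij}$ to every edge in (7). By (6), the resulting coefficient of $D_i$ is

$$1-v_i\sum_{j\in\partial i}(\theta'\gamma_{ij}-\sigma_{ij})=(1-\theta')v_i>0.$$

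This proves the inequality. If $F_\alpha(q)=F_\alpha(g)$, then all $D_i$ vanish, and (7) shows that all $D_{ij}$ vanish too. □

### 3.2 Models without a Gaussian Local Minimum

Our example joins a clique to a large star. The star inflates the approximate variances, which drives the correlations inside the clique towards $\pm1$. A rapidly oscillating perturbation of the marginals then lowers the contribution of the clique, while it has almost no effect on the leaves.

**Theorem 2.** *Let $0<\lambda_0<1$ and $\alpha\lambda_0^2>1$. There is a model with $\lambda\le\lambda_0$ for which the following statements hold.*

*(1) For every Gaussian stationary point $g$, there is a $q\in\mathcal L$ with the same first and second moments such that $F_\alpha((1-\epsilon)g+\epsilon q)<F_\alpha(g)$ for all sufficiently small $\epsilon>0$.*

*(2) We have $\Delta_\alpha(\boldsymbol R)>0$, and (3) has a non-Gaussian fixed point whose free energy is lower than that of every Gaussian family.*

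*Proof:* Note that $\alpha>1$. Fix an integer $N>2\alpha+1$ and a number $b$ with $1/\sqrt\alpha<b<\lambda_0$, and put $r=(\lambda_0-b)/N$. Take a clique on the nodes $1,\dots,N$ with $|R_{ij}|=r$, and attach $m$ leaves to node $1$ with $|R_{1l}|=b/\sqrt m$. The signs are arbitrary. Then $\lambda\le(N-1)r+b<\lambda_0$.

We let $m\to\infty$. All estimates below are uniform over the Gaussian stationary points.

*Correlations on the star.* For a leaf $l$, (6) gives

$$\sigma_{1l}\,\big(1+(\alpha-1)\sigma_{l1}\big)=\alpha b^2/m.\tag{10}$$

Hence $\sigma_{1l}\le\alpha/m$. Summing the second equation in (5) gives $\sum_iv_i\le n+\lambda_0\sum_iv_i$, so $v_1=O(m)$. Thus $f_{1l}=v_1\sigma_{1l}$ is bounded, and $c_{1l}^2\le\zeta$ for some $\zeta<1$ independent of $m$.

*Correlations on the clique.* By (6), some leaf has $\sigma_{1l}<1/m$. For this leaf, (10) gives

$$\sigma_{l1}>\delta:=\frac{\alpha b^2-1}{\alpha-1}>0.$$

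All variances are at least $1$, so $v_1=v_l\sigma_{l1}/\sigma_{1l}>\delta m$. By (5), we then have $|c_{1j}|\ge\frac12$ for $2\le j\le N$ once $m$ is large. It follows that $v_j>f_{1j}\ge\frac r2\sqrt{v_1v_j}$, and so $v_j>r^2\delta m/4$. Applying (5) again shows that $1-c_{ij}^2=O(1/m)$ on every edge of the clique.

*The perturbation.* Let $P$ be the Hermite polynomial of even degree $k=2\lceil\sqrt m\,\rceil$, with positive leading coefficient and with unit variance under $N(0,1)$. It is bounded from below. Put $P_i=P(x_i/\sqrt{v_i})$, and recall that $\mathbb E_{g_{ij}}[P_j\mid x_i]=c_{ij}^kP_i$. On the clique, set

$$q_i^\epsilon=g_i(1+\epsilon P_i),\qquad q_{ij}^\epsilon=g_{ij}\Big(1+\epsilon\,\frac{P_i+P_j}{1+c_{ij}^k}\Big),$$

and for each leaf, set

$$q_l^\epsilon=g_l(1+\epsilon c_{1l}^kP_l),\qquad q_{1l}^\epsilon=g_{1l}(1+\epsilon P_1).$$

For small $\epsilon>0$, these are positive and consistent densities. Since $k>2$, they have the same first and second moments as $g$.

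Uniformly for $s\ge-\frac12$, we have $(1+s)\log(1+s)=s+s^2/2+O(|s|^3)$. For fixed $m$, Property 2 therefore gives

$$F_\alpha(q^\epsilon)-F_\alpha(g)=\frac{\epsilon^2}2\bigg[N-\frac1\alpha\sum_{i<j\le N}\frac{2c_{ij}^k}{1+c_{ij}^k}+\Big(1-\frac1\alpha\Big)\sum_lc_{1l}^{2k}\bigg]+O(\epsilon^3).$$

As $m\to\infty$, we have $c_{ij}^k\to1$ on the clique and $\sum_lc_{1l}^{2k}\le m\zeta^k\to0$. The bracket tends to $N-N(N-1)/(2\alpha)$, which is negative. Fix $m$ large. Since $q^\epsilon$ is affine in $\epsilon$, statement (1) follows.

For statement (2), apply (1) to a minimizer on $\mathcal G$, and Property A1 to a minimizer on $\mathcal L$. □

## 4. Bounds on the Gaussian Gap

A local perturbation says little about the size of the gap. In this section we compute both minima up to an additive constant that does not depend on the interaction strengths. By Theorem 1 and Property 1, it suffices to consider $\alpha>1$ and $\frac12\le\lambda<1$. **The constants in $O(\cdot)$ and $\asymp$ now depend only on $n$ and $\alpha$.**

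For a subgraph $K$ of $G$, define its weight by

$$\phi(K)=\frac{|E(K)|}\alpha-|V(K)|.$$

Cseke and Heskes (2011, Theorem 1) found that the sign of $\phi(G)$ decides boundedness at $\lambda=1$. We will see that the gap depends on how $\phi$ changes sign along nested subgraphs.

### 4.1 Scales and Cells

Define the integer scales

$$T=\lceil-\log_4(1-\lambda)\rceil,\qquad t_{ij}=\lceil-\log_4w_{ij}\rceil,\qquad s_i=\min_{j\in\partial i}t_{ij}.$$

Since $\lambda u_i^2=\sum_jw_{ij}$, we have $u_i\asymp2^{-s_i}$. Consequently,

$$\mathcal E(q)\asymp\sum_i4^{-s_i-T}\,\mathbb E\,y_i^2+\sum_{i\sim j}4^{-t_{ij}}\,\mathbb E(y_i-\eta_{ij}y_j)^2\tag{11}$$

and

$$\mathrm H(q_i)=\mathrm H(y_i)-s_i\log2+O(1).\tag{12}$$

Any integers $t_{ij}$ and $T\ge1$ occur for some model on $G$. Indeed, we may set

$$\lambda=1-4^{-T},\qquad w_{ij}=4^{-t_{ij}},\qquad u_i^2=\frac1\lambda\sum_{j\in\partial i}w_{ij},\qquad |R_{ij}|=\frac{w_{ij}}{u_iu_j},\tag{13}$$

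and then $|\boldsymbol R|\boldsymbol u=\lambda\boldsymbol u$.

For an integer $t$, let $G_t$ consist of the edges with $t_{ij}\le t$ and their endpoints. A *cell* is a pair $(K,t)$, where $K$ is a component of $G_t$ and $t<s_i+T$ for all nodes $i$ of $K$. Its weight is $\phi(K)$.

We say that $(K',t')$ lies *below* $(K,t)$ if $t'\le t$ and $K'\subseteq K$. This order makes the cells a finite forest, in which any two cells sharing a node are comparable. A set $S$ of cells is *closed* if it contains every cell below each of its members. We write $\phi(S)$ for the total weight of $S$.

A cell represents one binary digit that the variables in $K$ can share. General marginals can randomize any set of digits, whereas a Gaussian that randomizes one digit also randomizes all the finer ones. The next lemma makes this precise.

**Lemma 2.** *With $S$ ranging over sets of cells,*

$$\min_{\mathcal L}F_\alpha=\log2\cdot\min_S\phi(S)+O(1),\qquad \min_{\mathcal G}F_\alpha=\log2\cdot\min_{S\text{ closed}}\phi(S)+O(1).$$

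*Proof:* We prove the upper bounds first.

*Upper bound on $\mathcal L$.* Given $S$, let $A_i\subseteq[s_i,s_i+T)$ be the set of scales $t$ at which $i$ belongs to a cell of $S$. For $i\sim j$, the sets $A_i$ and $A_j$ agree on $[t_{ij},\infty)$. Denote this common part by $A_{ij}$. Then

$$\phi(S)=\frac1\alpha\sum_{i\sim j}|A_{ij}|-\sum_i|A_i|.$$

Define $q_i$ through

$$y_i=2^{s_i}\xi_i+\sum_{t\in A_i}2^t\xi_{i,t},\tag{14}$$

where $\xi_i$ is uniform on $[-1,1]$, the $\xi_{i,t}$ are uniform signs, and all of them are independent. Define $q_{ij}$ by imposing $\xi_{i,t}=\eta_{ij}\xi_{j,t}$ for $t\in A_{ij}$ and leaving everything else independent.

The variable $y_i$ is uniform on $2^{|A_i|}$ non-overlapping intervals of length $2^{s_i+1}$, and it determines its signs almost surely. Hence $\mathrm H(q_i)=|A_i|\log2+O(1)$ and $\mathrm I(q_{ij})=|A_{ij}|\log2$. Moreover, $|y_i|\le2^{s_i+T}$ and $|y_i-\eta_{ij}y_j|\le2^{t_{ij}+1}$, so $\mathcal E(q)=O(1)$ by (11). Therefore $F_\alpha(q)=\phi(S)\log2+O(1)$.

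*Upper bound on $\mathcal G$.* If $S$ is closed, then $A_i$ is an integer interval $[s_i,\tau_i)$ with $s_i\le\tau_i\le s_i+T$. On each edge, either $\tau_i=\tau_j=t_{ij}+|A_{ij}|$, or $A_{ij}$ is empty and $\tau_i,\tau_j\le t_{ij}$.

Take $y_i\sim N(0,4^{\tau_i})$, with correlations $\eta_{ij}(1-4^{-|A_{ij}|})$. In both cases $\mathbb E(y_i-\eta_{ij}y_j)^2\le2\cdot4^{t_{ij}}$, so $\mathcal E(q)=O(1)$. The entropies and mutual informations agree with those of (14) up to $O(1)$. Again $F_\alpha(q)=\phi(S)\log2+O(1)$.

*Lower bound on $\mathcal L$.* Fix $q\in\mathcal L$ and put $\ell=\log(2+\mathcal E(q))$. For an independent standard normal variable $z$, define

$$J_i(t)=\mathrm I(y_i;\,y_i+2^tz)=\mathrm H(y_i+2^tz)-\mathrm H(2^tz).$$

Adding independent noise cannot increase mutual information or decrease entropy. Together with (12), this gives

$$0\le J_i(a)-J_i(b)\le(b-a)\log2\quad(a\le b),\qquad \mathrm H(q_i)\le J_i(s_i)+O(1).\tag{15}$$

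For any pair $(y_i,y')$ independent of $z$, the chain rule and the maximum entropy property of Gaussians give

$$J_i(t)\le\mathrm I(y_i;y')+\mathrm I(y_i;\,y_i+2^tz\mid y')\le\mathrm I(y_i;y')+\frac12\log\big(1+4^{-t}\,\mathbb E(y_i-y')^2\big).$$

We apply this to $y'=0$, to $y'=\eta_{ij}y_j$, and to $y'=\eta_{ij}(y_j+2^tz')$ with a fresh standard normal $z'$. In the last case, $\mathrm I(y_i;y')\le J_j(t)$ by data processing. Using (11) and the symmetry between $i$ and $j$, we obtain

$$J_i(t)=O(\ell)\quad\text{for }t\ge s_i+T,\tag{16}$$

$$\mathrm I(q_{ij})\ge J_i(t_{ij})-O(\ell),\tag{17}$$

$$|J_i(t)-J_j(t)|=O(\ell)\quad\text{for }t\ge t_{ij}.\tag{18}$$

Now sort the numbers $t_{ij}$ and $s_i+T$. For consecutive values $a<b$ and a component $K$ of $G_a$, call $B=\{(K,t):a\le t<b\}$ a *block*. There are $O(1)$ blocks. Each consists entirely of cells or contains no cell.

Choose a node $k$ of $K$ that minimizes $\operatorname{Var}(y_k)$, and put $\delta_B=J_k(a)-J_k(b)$. Applying (18) along paths in $K$ shows that $J_i(a)-J_i(b)=\delta_B+O(\ell)$ for every node $i$ of $K$. If $B$ contains no cell, then some node of $K$ has $a\ge s_i+T$, so $\delta_B=O(\ell)$ by (16).

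By telescoping and (16), $J_i(s_i)$ is the sum of $\delta_B$ over the blocks containing the node $i$, up to $O(\ell)$. Likewise, $J_i(t_{ij})$ is the sum over the blocks containing the edge $ij$, up to $O(\ell)$. Substituting (15) and (17) into (1) gives

$$F_\alpha(q)\ge\frac12\mathcal E(q)-O(\ell)+\sum_B\phi(K)\,\delta_B\ge\sum_B\phi(K)\,\delta_B-O(1),\tag{19}$$

where the sums run over the blocks that consist of cells. By (15), $0\le\delta_B\le|B|\log2$. The last sum is therefore at least $\phi(S)\log2$, where $S$ is the set of cells of negative weight.

*Lower bound on $\mathcal G$.* If $q$ is Gaussian, then $J_k(t)=\frac12\log(1+4^{-t}\operatorname{Var}(y_k))$. Let $S$ consist of the cells $(K,t)$ with $4^t<\operatorname{Var}(y_i)$ for all nodes $i$ of $K$. This set is closed. By the choice of $k$, every block of cells satisfies $\delta_B=|B\cap S|\log2+O(1)$. Thus (19) gives $F_\alpha(q)\ge\phi(S)\log2-O(1)$. □

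Write $\phi_+$ and $\phi_-$ for the positive and negative parts of the weight. Define the *loss* of a closed set $S$ as

$$\sum_{X\in S}\phi_+(X)+\sum_{X\notin S}\phi_-(X),$$

and let $\Lambda$ be the smallest loss. Subtracting the two formulas in Lemma 2 gives

$$\Delta_\alpha(\boldsymbol R)=\Lambda\log2+O(1).\tag{20}$$

### 4.2 Graphs with an Unbounded Gap

**Theorem 3.** *Fix $\alpha>1$ and a connected graph $G$. The gap $\Delta_\alpha$ is unbounded over the pairwise normalizable models on $G$ if and only if $G$ has connected subgraphs $K\subset K'$ with*

$$\frac{|E(K')|}{|V(K')|}<\alpha<\frac{|E(K)|}{|V(K)|}.$$

*Proof:* The condition says that $\phi(K)>0>\phi(K')$. If there are no such subgraphs, then no positive cell lies below a negative one. The smallest closed set containing all negative cells then has loss zero, and (20) shows that the gap is bounded.

Conversely, let $T$ be even. Using (13), assign scale $0$ to the edges of $K$, scale $T/2$ to the other edges of $K'$, and scale $T$ to all remaining edges. The cells form a chain, with $(K,t)$ for $0\le t<T/2$ followed by $(K',t)$ for $T/2\le t<T$. Hence $\Lambda=\frac T2\min\{\phi(K),-\phi(K')\}$, which tends to infinity with $T$. □

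**Example** Attach one leaf to the complete graph on four nodes. On this graph, the gap is unbounded for $7/5<\alpha<3/2$. The marginals (14) that come within $O(1)$ of the minimum are combs: they randomize the coarse digits and freeze the fine ones. □

**Example** Let $G$ be a square grid. For $\alpha\le1$, the gap is zero by Theorem 1. It is also zero for $\alpha\ge2$, because all degrees are at most $4$ and $D_{ij}\ge(D_i+D_j)/2$ makes (7) non-negative.

For $1<\alpha<2$, take a square subgrid $K$ with more than $\alpha$ edges per node, and obtain $K'$ by attaching a long path. Theorem 3 shows that the gap is unbounded on every sufficiently large grid. □

### 4.3 The Worst-Case Growth of the Gap

Property 1 bounds the gap by $\frac12n\log\frac1{1-\lambda}$. We now show that this order is attained and find the optimal constant.

**Theorem 4.** *Let $\alpha>1$ and $\kappa_\alpha=\dfrac{\alpha-1}{2e\alpha}$.*

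*(1) There is a constant $C(n,\alpha)$ such that every pairwise normalizable model on $n$ variables satisfies*

$$\Delta_\alpha(\boldsymbol R)\le\kappa_\alpha\,n\log\frac1{1-\lambda}+C(n,\alpha).$$

*(2) For every $\kappa<\kappa_\alpha$, there is a sequence of models on one fixed graph with $\lambda\to1$ and*

$$\Delta_\alpha(\boldsymbol R)\ge\kappa\,n\log\frac1{1-\lambda}.$$

*Proof:* Put $\rho=1-1/\alpha$. We have $T\log2=\frac12\log\frac1{1-\lambda}+O(1)$. By (20), it suffices to prove that $\Lambda\le\rho n(T/e+1)$, and that $\Lambda/(nT)$ can be kept arbitrarily close to $\rho/e$ on a fixed graph as $T\to\infty$.

*Statement (1).* The cells whose graph is a tree have negative weight and form a closed set. We include them in $S$ at no loss and remove them from the forest.

For a remaining cell $X$, let $n(X)$ be its number of nodes, and let $d$ be the number of these nodes that belong to none of its remaining children. We claim that

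$$\phi(X)\ge\sum_{X'\text{ child of }X}\phi(X')-\rho d.\tag{21}$$

It is enough to find $d$ edges of $X$ outside its children. If $X$ has no children, they exist because its graph is connected and contains a cycle. Otherwise, contracting each child to a point leaves a connected graph on at least $d+1$ nodes, which has at least $d$ edges.

Consider one tree of the forest. Its cells occupy at most $T$ consecutive scales, which we renumber as levels in $\{1,\dots,T\}$, with the root at level $T$. Let $L(X)$ be the smallest loss within the subtree rooted at $X$. Let $L(X)+U(X)$ be the loss of taking this whole subtree, so that $U(X)\ge0$.

Write $L'$, $U'$, $p'$ and $m'$ for the sums of $L$, $U$, $\phi_+$ and $\phi_-$ over the children of $X$. A closed set either contains the whole subtree or omits $X$. Hence

$$(L(X),U(X))=\begin{cases}(L',\;U'+\phi(X))&\text{if }\phi(X)\ge0,\\[2pt](L'+a,\;U'-a),\quad a=\min\{U',\phi_-(X)\},&\text{if }\phi(X)<0.\end{cases}\tag{22}$$

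Define $\omega(s)=\min\{1,\log(T/s)\}$ on $(0,T]$, with $\omega(0)=1$, and put

$$\Omega_l=\sum_{k=l+1}^T(1-\omega(k)),\qquad l=0,\dots,T.$$

The function $1-\omega$ is non-decreasing with values in $[0,1]$. Its integral over $[l,T]$ equals $T/e$ for $l\le T/e$, and $l\log(T/l)$ otherwise. Therefore

$$l\,\omega(l)\le\Omega_l\le\Omega_0\le T/e+1.\tag{23}$$

We prove by induction that every cell $X$ at level $l$ satisfies

$$L(X)+\omega(l)\big(U(X)-l\,\phi_+(X)\big)_++\Omega_l\,\phi_-(X)\le\Omega_0\,\rho\,n(X).\tag{24}$$

Sum (24) over the children of $X$, of which there may be none, and add the inequality $\Omega_{l-1}\rho d\le\Omega_0\rho d$. The positive part is subadditive, $\omega(l)\le\omega(l-1)$, and $m'+\rho d\ge(p'-\phi(X))_+$ by (21). We obtain

$$L'+\omega(l)\big(U'-(l-1)p'\big)_++\Omega_{l-1}\big(p'-\phi(X)\big)_+\le\Omega_0\,\rho\,n(X).\tag{25}$$

It remains to bound the left side of (24) by that of (25). In both of the following cases we use $(l-1)\omega(l)\le\Omega_{l-1}$, which follows from (23).

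If $\phi(X)\ge0$, then (22) gives $L(X)=L'$ and

$$U(X)-l\phi(X)=\big(U'-(l-1)p'\big)+(l-1)\big(p'-\phi(X)\big),$$

and the bound follows.

If $\phi(X)<0$, then by (22) the left side of (24) equals

$$L'+\omega(l)U'+(1-\omega(l))a+\Omega_l\,\phi_-(X)\le L'+\omega(l)U'+\Omega_{l-1}\phi_-(X).$$

Here $\omega(l)U'\le\omega(l)(U'-(l-1)p')_++\Omega_{l-1}p'$, and the bound follows again.

This proves (24). Different roots have disjoint node sets, so summing over the roots gives $\Lambda\le\rho n(T/e+1)$.

*Statement (2).* Choose positive integers $M<M'$ and $N>2\alpha+1$. Let $A=N(N-1)/(2\alpha)-N>0$ be the weight of a clique on $N$ nodes. Take a star with $m=\lceil M'(A+1)/\rho\rceil$ leaves. For each $j=M+1,\dots,M'$, take a separate clique $C_j$ on $N$ nodes and join it to the center of the star by one edge.

Let $T$ be a multiple of $M'!$, and put $\tau_j=MT/j$ for $M\le j\le M'$. Using (13), assign scale $\tau_j$ to the edge that joins $C_j$ to the star, and scale $0$ to all edges of the star and the cliques.

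For each $j>M$, consider two groups of cells:

- The cells $(C_j,t)$ with $0\le t<\tau_j$. Their total weight is $A\tau_j$.
- The cells that contain the star at the scales $\tau_j\le t<\tau_{j-1}$. Each contains $M'-j+1$ cliques, so its weight is at most $-\rho m+(M'-j+1)(A+1)\le-(j-1)A$. There are $\tau_j/(j-1)$ such cells, so their total weight is at most $-A\tau_j$.

Every cell of the first group lies below every cell of the second. A closed set therefore either contains the whole first group or misses the whole second group. In both cases it loses at least $A\tau_j$. The groups for different $j$ are disjoint, so

$$\frac\Lambda{nT}\ge\frac{AM}n\sum_{j=M+1}^{M'}\frac1j,\qquad n=1+m+(M'-M)N.$$

The right side does not depend on $T$. As $N\to\infty$, we have $n\sim M'A/\rho$, and it tends to $\rho\,\frac M{M'}\sum_{j=M+1}^{M'}\frac1j$. For $M'=\lfloor eM\rfloor$ and $M\to\infty$, this expression tends to $\rho/e$. Fixing $M$ and then $N$ sufficiently large, and letting $T\to\infty$, completes the proof. □

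## 5. Conclusions

The Gaussian free energy studied by Cseke and Heskes (2011) solves the full variational problem for pairwise normalizable models with $\alpha\lambda^2\le1$, and this range cannot be enlarged. It includes the Bethe approximation and every $\alpha<1$.

Increasing $\alpha$ part of the way towards a convex free energy can have a different effect. The minimizer can become non-Gaussian although the true marginals are Gaussian, and the gap can grow like $\frac{\alpha-1}{2e\alpha}n\log\frac1{1-\lambda}$. In this regime the Gaussian restriction is an additional approximation. A method that minimizes (1) over a sufficiently rich family of densities will prefer marginals of the wrong shape, so a lower free energy need not indicate better marginals.

Three questions remain open. Theorem 3 decides on which graphs the gap is bounded, but not on which it always vanishes. We have not optimized the dependence of $C(n,\alpha)$ on $n$, so Theorem 4 does not determine the largest gap per variable at a fixed $\lambda$. Finally, we have shown that non-Gaussian fixed points exist, but not whether damped message passing converges to them.

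## Appendix A. Minimizers and Fixed Points

We use the following structure theorem (Csiszár, 1975; Rüschendorf & Thomsen, 1993; see also Nutz, 2021, Section 2). Let $q$ and $q'$ be probability distributions on $\mathbb R$, and let $\pi$ be a probability measure equivalent to $q\otimes q'$ with $\mathrm D[q\otimes q'\,\|\,\pi]<\infty$. Then the coupling of $q$ and $q'$ that minimizes $\mathrm D[\,\cdot\,\|\,\pi]$ has density $\exp\{\varphi(x)+\varphi'(x')\}$ with respect to $\pi$, for some finite measurable functions $\varphi$ and $\varphi'$.

**Property A1.** *For every minimizer $q$ of $F_\alpha$ on $\mathcal L$, there are positive messages that satisfy (3) and (4) almost everywhere.*

*Proof:* Among the couplings of $q_i$ and $q_j$, the density $q_{ij}$ minimizes the divergence from $\pi\propto q_iq_j\exp\{-\alpha|R_{ij}|(x_i-\eta_{ij}x_j)^2/2\}$. The structure theorem gives

$$q_{ij}=q_i\,q_j\exp\{-\alpha R_{ij}x_ix_j+\varphi_{ij}(x_i)+\varphi_{ji}(x_j)\}.\tag{26}$$

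Let $B_i$ be the set on which $|x_i|$, $|\log q_i|$ and all $|\varphi_{ij}|$ are at most $M$. For large $M$, all these sets have positive measure. Let $\chi_i$ be the uniform density on $B_i$. By (26), $q_{ij}$ is bounded above and away from zero on $B_i\times B_j$.

Fix $i$ and a bounded function $\psi$ with bounded support and integral zero. Replace $q_i$ by $q_i+\epsilon\psi$, and replace $q_{ij}$ by $q_{ij}+\epsilon\,\psi(x_i)\chi_j(x_j)$ for every $j\in\partial i$. This preserves consistency.

Suppose that $q_i$ vanishes on a bounded set of positive measure, and let $\chi$ be the uniform density on that set. Take $\psi=\chi-\chi_i$ and a small $\epsilon>0$. Then $\mathrm H(q_i)$ and each $\mathrm H(q_{ij})$ increase by $\epsilon\log(1/\epsilon)+O(\epsilon)$. The mutual informations and the energy thus change by $O(\epsilon)$, and $F_\alpha$ decreases. This is impossible, so $q_i>0$ almost everywhere.

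Next, take any such $\psi$ supported in $B_i$. Both signs of $\epsilon$ are now admissible, so the derivative of $F_\alpha$ at $\epsilon=0$ vanishes. By (26), this says that

$$\int dx_i\,\psi(x_i)\Big[\frac{x_i^2}2+\log q_i(x_i)+\frac1\alpha\sum_{j\in\partial i}\varphi_{ij}(x_i)\Big]=0.$$

Letting $M\to\infty$ shows that the bracket is constant almost everywhere. The messages

$$\mu_{i\leftarrow j}=\exp\{-\gamma_{ij}x_i^2/2-\varphi_{ij}(x_i)/\alpha\}$$

therefore satisfy (4). The consistency condition $\int dx_j\,q_{ij}=q_i$ then gives (3). □
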